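# Z-Bus Power Flow and Its Truncated Differentiation up to Voltage Collapse on Radial AC Feeders with a 30° Angle Spread

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Z-bus iteration is a standard power flow solver for distribution grids, and learning-based optimal power flow methods now backpropagate through its last few steps. Its AC convergence guarantees are sufficient conditions that generally stop short of the loadability limit. We close this gap for single-phase radial feeders with series lines and constant-power loads whose impedance angles and load angles lie in a common interval of width 30°. On these feeders, the high-voltage solution is attracting at every loading below voltage collapse. At relative loading margin $\theta$, the relative error of the $M$-step Jacobian at the solution is at most $C(\theta)(1+\theta/100)^{-M}$, whatever the size or shape of the feeder. Moreover, under a single load ramp that is the same for all these feeders, the iteration converges from flat start if and only if a solution exists. We also prove local convergence up to the first singular point for multiphase meshed networks with one common impedance angle, and for unbranched feeders under 90° angle conditions. A three-phase example shows that this property fails in general.

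## I. Introduction

Distribution power flow is often solved by updating the load currents and multiplying by a fixed inverse admittance matrix. This is the Z-bus iteration, known on radial feeders as the current-summation backward/forward sweep [2]. Nguyen et al. [1] place it inside a self-supervised surrogate for AC optimal power flow. Building on [3], they differentiate only its last $M$ steps, and a related truncation appears in [4]. Their error bound assumes that the iteration is an $\infty$-norm contraction. Their training set, however, deliberately includes infeasible instances, so it matters how far the solver and its truncated derivative remain valid.

Convergence of the AC iteration has been certified through norm bounds and invariant polydiscs [5]–[9]. These conditions are sufficient but not necessary. For example, the certificate of Cui and Sun [9] improves on its predecessors and still falls about 20% short of the true limit, on average, on their test systems. Load stepping is used in practice to help sweeps converge under heavy load [11], but we know of no proof that it reaches the limit.

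The closest exact result is due to Dvijotham, Mallada, and Simpson-Porco [10]. On radial networks with uniform R/X, they show that a different, order-preserving iteration on voltage magnitudes succeeds whenever a solution exists. The DistFlow Jacobian also has a known M-matrix structure under forward flows [13], [14]. Such results control singularity of the power flow equations, which corresponds to the eigenvalue $1$ of the Z-bus Jacobian. They do not prevent a complex pair of eigenvalues from leaving the unit disc first, and Section IV shows that this can happen.

Our contributions are as follows.

1. <u>Exact convergence range:</u> For single-phase radial feeders with series lines and with impedance and load angles in a common 30° interval, the Z-bus Jacobian has spectral radius below one at every loading below collapse. Its powers obey a bound that depends only on the loading margin (Theorem 1).
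2. <u>A universal load ramp:</u> On the same class, one fixed ramp makes the iteration converge from flat start exactly when the power flow is solvable (Theorem 2).
3. <u>Two further classes:</u> Local convergence lasts until the first singular point on multiphase meshed networks with a common impedance angle, for arbitrary injections. The same holds on unbranched feeders under 90° angle conditions (Theorem 3).
4. <u>An obstruction:</u> On one three-phase line, an arbitrarily small angle difference between the sequence impedances allows convergence to be lost at a regular point (Proposition 1).

We do not prove convergence from flat start without a ramp, and we do not claim that 30° is optimal.

**Notation:** The imaginary unit of phasors is $\jmath$, and a bar denotes conjugation. We identify $\mathbb C$ with $\mathbb R^2$ and write $X\cdot Y=\Re\{\overline XY\}$ and $X\times Y=\Im\{\overline XY\}$. The eigenvalues and spectral radius $\rho$ of a real-linear map are those of its real representation. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry, or the induced operator norm.

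## II. Power Flow Formulation

Fix a switch configuration. Let $\mathbf Y$ be the load block of the admittance matrix, $\mathbf w$ the no-load voltage, and $\mathbf s$ the vector of *consumed* constant powers. A power flow solution is a fixed point, with nonzero entries, of

$$\mathbf G(\mathbf v,\mathbf s)=\mathbf w-\mathbf Y^{-1}\operatorname{diag}(\overline{\mathbf v})^{-1}\overline{\mathbf s}.$$

The derivative of $\mathbf G$ in $\mathbf v$ is the real-linear map

$$\mathbf J\mathbf e=\mathbf Y^{-1}\operatorname{diag}(D_j)\,\overline{\mathbf e},\qquad D_j=\overline{s_j}/\overline{v_j}^{\,2}.$$

A solution is *regular* if $\mathbf I-\mathbf J$ is invertible. It attracts nearby iterates if $\rho(\mathbf J)<1$.

At a regular solution, the $M$-step Jacobian of [1] is

$$\sum_{k<M}\mathbf J^k\,\partial_{\mathbf s}\mathbf G=(\mathbf I-\mathbf J^M)\,\partial_{\mathbf s}\mathbf v .$$

Its relative error is at most $\|\mathbf J^M\|_\infty$. Since $\partial_{\mathbf s}\mathbf v$ is invertible, the error tends to zero if and only if $\rho(\mathbf J)<1$.

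**Assumption 1.** The network is a single-phase tree with slack voltage $1$. Bus $j\in\{1,\dots,n\}$ is fed through a series impedance $z_j\ne0$, and there are no shunts. All $z_j$ and $s_j$ lie in one closed sector $\Sigma$ with vertex $0$ and opening $30^\circ$. Every leaf has a nonzero load.

The last condition loses no generality, since unloaded branches can be removed. The sector condition holds, for instance, when every line has $0\le X/R\le1/\sqrt3$ and every load has a lagging power factor of at least $\sqrt3/2$. Nothing is assumed about the magnitudes of the impedances, the depth of the tree, or the voltage angles.

We scale the loads to $t\mathbf s$ and let $t_\star$ be the supremum of the $t\ge0$ for which a solution exists.

**Lemma 1 (High-voltage branch).** *Under Assumption 1, $0<t_\star<\infty$. For each $t\in[0,t_\star]$ there is a solution $\mathbf v_\star(t)$ whose voltage magnitudes dominate those of every other solution. It is continuous in $t$.*

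This lemma follows from the known monotone structure of DistFlow [12]–[14]. Appendix A proves it in the form needed here.

## III. Main Results

### A. Convergence and Differentiation up to Collapse

Let $\mathbf J(t)$ be the Jacobian at $(\mathbf v_\star(t),t\mathbf s)$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $\theta\in(0,1)$ and $0\le t\le(1-\theta)t_\star$. Then, for all $M\ge0$,*

$$\rho(\mathbf J(t))<\frac1{1+\theta/100},\qquad \|\mathbf J(t)^M\|_\infty\le \frac{\exp(C_0\theta^{-3})}{(1+\theta/100)^{M}}.$$

*At collapse, $\rho(\mathbf J(t_\star))=1$.*

On these feeders, truncated differentiation at a converged forward pass therefore needs no hypothesis beyond a positive loading margin.

The proof must exclude complex eigenvalues. Those far from the real axis are handled by a phase argument, in the spirit of [16]. For those near the real axis, we compare a candidate eigenvector with the physical response of the feeder to a change of slack voltage, as in the classical Picone identity. The new ingredient is a quadratic storage function that cannot decrease toward the substation and is superadditive at junctions.

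### B. A Universal Load Ramp

Consider the iteration $\mathbf v_{k+1}=\mathbf G(\mathbf v_k,t_k\mathbf s)$ from the flat start $\mathbf v_0=\mathbf 1$.

**Theorem 2.**

*(a) There is one nondecreasing sequence $t_k\to1$ that works for every feeder satisfying Assumption 1, in the following sense. The iterates converge to a vector with nonzero entries if and only if the power flow with loads $\mathbf s$ is solvable. The limit is then $\mathbf v_\star(1)$.*

*(b) For each $\theta\in(0,1)$ there are an integer $N(\theta)$ and a ramp with $t_k=1$ for $k\ge N(\theta)$ such that*

$$\|\mathbf v_k-\mathbf v_\star(1)\|_\infty\le(1+\theta/100\cdot\tfrac12)^{N(\theta)-k},\qquad k\ge N(\theta),$$

*on every feeder that satisfies Assumption 1 and $(1-\theta)t_\star\ge1$.*

Part (a) includes loads exactly at the collapse point. The iteration count in part (b) does not depend on the number of buses.

### C. Meshed Multiphase Networks and Unbranched Feeders

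**Theorem 3.** *Suppose that one of the following holds at a solution.*

*(i) $\mathbf Y=\exp(\jmath\phi_0)\mathbf L$ with $\mathbf L$ Hermitian positive definite. The topology, the number of phases, and the injections are arbitrary.*

*(ii) The network is a single-phase path of series impedances fed from one end, and $z_j\cdot z_l\ge0$ and $D_j\cdot D_l\ge0$ for all $j,l$.*

*Then $\rho(\mathbf J)$ is an eigenvalue of $\mathbf J$. Consequently, along any continuous curve of such solutions starting at $\mathbf s=\mathbf 0$, we have $\rho(\mathbf J)<1$ before the first singular point. In case (i), $\|\mathbf J^M\|=\rho(\mathbf J)^M$ in the norm defined by $\mathbf L$.*

Case (i) covers every switch configuration with invertible $\mathbf Y$, provided all element admittance matrices are one phase factor times a real positive semidefinite matrix. Case (ii) allows any $R,X\ge0$. Its condition on $D$ holds if the spread of the load angles, plus twice the spread of the voltage angles, is at most $90^\circ$.

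## IV. A Three-Phase Obstruction

Consider one transposed three-phase line fed by a balanced source of unit magnitude. Let $z_{(1)}$ be its positive- and negative-sequence impedance and $z_{(0)}$ its zero-sequence impedance. Each phase consumes $t/(4\overline{z_{(1)}})$, so the balanced branch collapses at $t=1$.

**Proposition 1.** *Suppose that $z_{(0)}/z_{(1)}$ is not real and has modulus $r>1$. The balanced high-voltage solution is regular for all $0\le t<1$. However, $\rho(\mathbf J)>1$ whenever*

$$4\sqrt r/(1+\sqrt r)^2<t<1.$$

For $r=3$ the threshold is about $0.928$. Above it, the $M$-step Jacobian diverges although the exact Jacobian exists. Thus Theorem 1 does not extend to coupled phases, and the common angle in Theorem 3(i) cannot be replaced by a small spread.

## V. Conclusion

On single-phase radial feeders satisfying the 30° condition, the Z-bus iteration is locally convergent until voltage collapse, and its truncated derivative converges over the same range. Both facts hold uniformly in the network, which yields a universal load ramp. The prefactor in Theorem 1 is large, so the ramp constructed here is not a practical schedule. It remains open whether the sector can be widened to 90° and whether the ramp can be removed.

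## Appendix

Assumption 1 is in force in Sections A–E. Multiplying all $z_j$ and $s_j$ by one unit complex number leaves $\mathbf G$ unchanged, so we take $\Sigma=\{|\arg X|\le15^\circ\}\cup\{0\}$. Put $h=\tan30^\circ=1/\sqrt3$.

### A. Proof of Lemma 1

Write $l\preceq j$ if bus $l$ lies on the path from the slack to $j$. Let $\ell_j$ be the squared current on line $j$, $R_j$ the power that this line delivers, and $V_j=|v_j|^2$. Power flow solutions correspond one-to-one to the solutions with $V>0$ of the DistFlow equations

$$R_j=t\sum_{l\succeq j}s_l+\sum_{l\succ j}z_l\ell_l,\qquad V_j=1-\sum_{l\preceq j}\bigl(2z_l\cdot R_l+|z_l|^2\ell_l\bigr),\qquad \ell_j=\frac{|R_j|^2}{V_j}.$$

The phasors are recovered from $v_{\mathrm{parent}(j)}=v_j(1+z_j\overline{R_j}/V_j)$. The implicit function theorem gives $t_\star>0$, and $V>0$ forces $t_\star<\infty$.

Write the system as $\ell=\Phi(\ell,t)$ and expand in the load parameter, as in [15]. Inner products of elements of $\Sigma$ are nonnegative. Hence $\Phi$ is a power series with nonnegative coefficients, convergent at every nonnegative $(\ell,t)$ with $V>0$.

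The iterates of $\Phi$ from $\ell=0$ are therefore power series in $t$ whose coefficients increase with the iteration. On $[0,t_1]$ they are bounded by any solution at $t_1$. Their limit $\ell(t)$ is a power series with nonnegative coefficients and is the least solution for each $t<t_\star$. It thus has the largest $V$.

Since $V_j>0$, we have $\ell_j\le|z_j|^{-2}$ and $V_j\ge|z_jR_j|^2$. The last quantity is positive and nondecreasing for $t>0$. So the solution extends continuously to $t_\star$, where it is again the least one. ∎

### B. The Linearized Feeder

Fix $\theta\in(0,1)$ and $0<t\le(1-\theta)t_\star$, and work at $\mathbf v_\star(t)$. Regard each line as a copy of $[0,1]$ with coordinate $\sigma$ increasing downstream. A prime denotes $d/d\sigma$.

On a line with impedance $z$ and current $I$, extend the voltage by $v'=-zI$. Put $S=v\overline I$, $V=|v|^2$, and $\hat z=z/V$. Then

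$$v'/v=-\hat z\,\overline S,\qquad S'=-\hat z|S|^2. \tag{1}$$

On line $j$ we have $S=R_j+(1-\sigma)z\ell_j$ and

$$V=V_{\mathrm{parent}(j)}-2\sigma z\cdot S-\sigma^2|z|^2\ell_j\ge V_j.$$

So at every point, the series of $S$ in $t$ has coefficients in $\Sigma$ and no constant term, and the series of $1-V$ has nonnegative coefficients. In particular, $V$ is concave and positive on $[0,t_\star]$, which gives

$$\theta\le V\le1,\qquad 0\le-\partial_tV\le V/(t_\star-t). \tag{2}$$

For a point $y$ of a line, let $m(y)$ be the sum of $t|s_j|$ over the buses below $y$. These are the bus at the end of that line and its descendants. The formula for $V_j$ gives $1\ge\sqrt3\int|z|m\,d\sigma$ along the path from the slack to $j$. Hence, for every $t\le t_\star$,

$$\int|z|\,m\,d\sigma\le1\quad\text{along every downstream path}. \tag{3}$$

**Complexification.** To treat complex eigenvalues, we complexify $\mathbb R^2$ with a second imaginary unit $i$. A perturbation is written $X=X_1+\jmath X_2$, where $X_1$ and $X_2$ are $i$-complex scalars, and $|X|^2=|X_1|^2+|X_2|^2$. The bar acts on $\jmath$ only. The star, $\operatorname{Re}_i$, and $\operatorname{Im}_i$ refer to $i$. The products $\cdot$ and $\times$ are extended bilinearly.

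Let $\mu$ be $i$-complex. A *mode below $y$* is a pair $(e,c)$ on the subtree below $y$, with $e$ continuous, such that

$$e'=zc,\quad c'=0\ \text{ on lines},\qquad c_{\rm in}=\sum c_{\rm out}+\mu D_j\overline{e_j}\ \text{ at bus } j. \tag{4}$$

The equation $\mathbf e=\mu\mathbf J\mathbf e$ says that (4) holds on the whole tree with $e=0$ at the slack.

For a mode, put $u=e/v=a+\jmath b$ and $\delta S=Su-v\overline c$. These are the variations of $\log v$ and $S$ when $\delta v=e$ and $\delta I=-c$. They satisfy the linearization of (1):

$$u'=\hat z\,(2a\overline S-\overline{\delta S}),\qquad \delta S'=2\hat z\,(a|S|^2-S\cdot\delta S). \tag{5}$$

**The reference variation.** The voltages $\lambda v(t/\lambda^2)$ solve the same power flow with slack voltage $\lambda$. Differentiating at $\lambda=1$ gives a solution $u_0=a_0+\jmath b_0$, $\delta S_0$ of (5), with

$$a_0=1-t\,\partial_tV/V\in[1,1/\theta],\qquad \delta S_0=2(S-t\,\partial_tS).$$

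The range of $a_0$ follows from (2). Define

$$K=-\frac{\delta S_0}{2a_0}\in\Sigma,\qquad A=S+K,\qquad B=2\hat z\cdot A>0,\qquad \omega=\delta S+2Ka .$$

Let $\mathcal MX=2\hat z\,(S\cdot X)+2K(\hat z\cdot X)$. Substituting into (5) gives

$$\omega'=-\mathcal M\omega+2a\bigl[K'+BK+\hat z(|S|^2+2S\cdot K)\bigr].$$

The reference variation has $\omega\equiv0$ and $a_0>0$, so the bracket vanishes. Therefore

$$u'=\hat z(2a\overline A-\overline\omega),\qquad\omega'=-\mathcal M\omega,\qquad A'=-\mathcal MA. \tag{6}$$

At bus $j$ we have $K_{\rm in}=\sum K_{\rm out}$, and hence

$$A_{\rm in}=\sum A_{\rm out}+ts_j,\qquad \omega_{\rm in}=\sum\omega_{\rm out}+(1-\mu)\,ts_ju. \tag{7}$$

**The adjoint.** Let $\pi$ be continuous on the tree and equal to $1$ at the slack, with

$$\pi'=\mathcal M^\top\pi=2(\hat z\cdot\pi)S+2(K\cdot\pi)\hat z.$$

The map $\mathcal M^\top$ preserves $\Sigma$, so $\pi\in\Sigma\setminus\{0\}$. By (6), both $P=\pi\cdot A>0$ and $\pi\cdot\omega$ are constant on each line.

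**Coordinates.** Set

$$x=b_0/a_0,\qquad T=\tan(\arg z-\arg A),\qquad \tau=\tan(\arg A-\arg\pi).$$

Since $u_0=1$ at the slack and $u_0'=2a_0\hat z\overline A$, we have $|\arg u_0|\le30^\circ$. It follows that

$$|x|,\ |T|,\ |\tau|,\ |T+\tau|\le h. \tag{8}$$

The last bound is immediate if $T$ and $\tau$ have opposite signs. Otherwise, $|T+\tau|\le|\tan(\arg z-\arg\pi)|$.

Write $\omega=A(\nu_1+\jmath\nu_2)$ and define

$$f=\frac{\pi\cdot\omega}{P}=\nu_1-\tau\nu_2,\qquad\psi=\frac{\hat z\cdot\omega}{\hat z\cdot A}=\nu_1+T\nu_2,\qquad \xi=b-xa.$$

The first equation of (6) reads $u'=\tfrac B2(1+\jmath T)(2a-\nu_1+\jmath\nu_2)$. For the reference variation it gives $a_0'=Ba_0$ and $x'=B(T-x)$. For a mode it then gives

$$\Bigl(\frac a{a_0}\Bigr)'=-\frac{B\psi}{2a_0},\qquad \xi'=\frac B2\bigl((1+T^2)\nu_2-(T-x)\psi\bigr). \tag{9}$$

### C. The Storage Function

Use the orthonormal coordinates $X_\pm=(X_1\pm X_2)/\sqrt2$, which are positive on $\Sigma\setminus\{0\}$. Let $\kappa=\sqrt3/8$ and define

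$$W=\frac{\pi_+|\omega_+|^2}{A_+}+\frac{\pi_-|\omega_-|^2}{A_-},$$

$$Q=\frac1{a_0}\Bigl[\operatorname{Re}_i\bigl(\chi\, a^*\,\pi\cdot\omega\bigr)-\kappa W+\frac P6|\xi|^2\Bigr]+\frac P{50}\Bigl(1+\frac1{a_0}\Bigr)\Bigl|\frac a{a_0}\Bigr|^2, \tag{10}$$

where $\chi=(\sqrt3+i)/2$.

**Lemma 2.** *Let $N=\sqrt{1+T^2}\,|\nu_2|$. Then $W=P(|f|^2+g|\nu_2|^2)$ for some $g\in[\sqrt3/2,\,4/3]$. On each line,*

$$\frac{W'}{PB}-\frac WP\ge|f-\psi|^2-|f|^2+0.55N^2 .$$

*Proof.* Put

$$\lambda_\pm=\frac{\omega_\pm}{A_\pm},\qquad p_\pm=\frac{\pi_\pm A_\pm}{P},\qquad q_\pm=\frac{\hat z_\pm A_\pm}{\hat z\cdot A}.$$

Both $p$ and $q$ are probability vectors, with $f=\sum p_\pm\lambda_\pm$ and $\psi=\sum q_\pm\lambda_\pm$. Let $\gamma=\cos(2\arg A)\in[\gamma_0,1]$, where $\gamma_0=\sqrt3/2$.

For phasors, $X_+X_-=\frac12|X|^2\cos(2\arg X)$. Also $X\times Y=X_-Y_+-X_+Y_-$. These identities give

$$\Delta:=\lambda_+-\lambda_-=\frac{2\nu_2}\gamma,\qquad \frac WP=|f|^2+p_+p_-|\Delta|^2 .$$

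So the first claim holds with

$$g=(1+\tau^2)\frac{\cos(2\arg\pi)}\gamma=1-\tau^2+2\tau\tan(2\arg A).$$

The first expression is at least $\gamma_0$, and the second is at most $1+h^2$.

By (6) and the equation for $\pi$,

$$W'=\sum_{k,l\in\{+,-\}}\pi_k\mathcal M_{kl}A_l\,|\lambda_k-\lambda_l|^2.$$

The off-diagonal entries are $\mathcal M_{+-}=2(A_+\hat z_--\hat z\times S)$ and $\mathcal M_{-+}=2(A_-\hat z_++\hat z\times S)$. Hence

$$\frac{W'}{PB}=(p_+q_-+p_-q_++E)|\Delta|^2,\qquad E=\frac{(\hat z\times S)(\pi\times A)}{(\hat z\cdot A)(\pi\cdot A)}.$$

Now $p_+q_-+p_-q_+-p_+p_-=(p_+-q_+)^2+q_+q_-$ and $(p_+-q_+)\Delta=f-\psi$. Thus

$$\frac{W'}{PB}-\frac WP=|f-\psi|^2-|f|^2+(q_+q_-+E)|\Delta|^2 .$$

Here $q_+q_-|\Delta|^2=N^2\cos(2\arg z)/\gamma\ge\gamma_0N^2$.

To bound $E$, expand $A$ along the two unit edges of $\Sigma$, with coefficient $\beta_1$ on the upper edge and $\beta_2$ on the lower. The law of sines gives $\beta_1\beta_2=2|A|^2(\gamma-\gamma_0)$. Because $S,K\in\Sigma$, the coefficients of $S$ lie in $[0,\beta_1]$ and $[0,\beta_2]$.

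Both $(\hat z\times S)/|\hat z|$ and $(\pi\times A)/|\pi|$ therefore lie in $[-\beta_2/2,\beta_1/2]$, and their product is at least $-\beta_1\beta_2/4$. This gives

$$E\ge-\tfrac12(\gamma-\gamma_0)\sqrt{(1+\tau^2)(1+T^2)}\ge-\frac{(\gamma-\gamma_0)(1+T^2)}{\sqrt3}.$$

The function $(\gamma-\gamma_0)/\gamma^2$ increases on $[\gamma_0,1]$. So $E|\Delta|^2\ge-\frac4{\sqrt3}(1-\gamma_0)N^2\ge-0.31N^2$. Finally, $\gamma_0-0.31>0.55$. ∎

**Lemma 3 (Lines).** *For every mode, $Q'\le0$ on each line.*

*Proof.* We compute the contributions of the four terms of (10) to $-a_0Q'/(PB)$, using (9).

- The first contributes $\frac12\operatorname{Re}_i(\chi\psi^*f)=2\kappa\operatorname{Re}_i(\psi^*f)-\frac14\operatorname{Im}_i(\psi^*f)$.
- By Lemma 2, the second contributes at least $\kappa|\psi|^2-2\kappa\operatorname{Re}_i(\psi^*f)+0.55\kappa N^2$.
- The third contributes $\frac16\bigl(|\xi|^2-2\operatorname{Re}_i(\xi^*\xi')/B\bigr)\ge-\frac1{24}|(1+T^2)\nu_2-(T-x)\psi|^2$.
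- Since $a_0\ge1$, the fourth contributes at least $\frac1{50}\bigl(|a/a_0|^2-2|a/a_0||\psi|\bigr)\ge-\frac1{50}|\psi|^2$.

Substitute $f=\psi-(T+\tau)\nu_2$. By (8), both $1+T^2$ and $(T-x)^2$ are at most $4/3$. The sum is therefore at least

$$\Bigl(\kappa-\tfrac1{18}-\tfrac1{50}\Bigr)|\psi|^2+\Bigl(0.55\kappa-\tfrac1{18}\Bigr)N^2+\frac{T+\tau}4\operatorname{Im}_i(\psi^*\nu_2)+\frac{(1+T^2)(T-x)}{12}\operatorname{Re}_i(\psi^*\nu_2).$$

By Cauchy–Schwarz, the last two terms together have modulus at most $\sqrt{1/48+1/81}\,|\psi|N\le0.183|\psi|N$. The sum is thus at least

$$0.14|\psi|^2-0.183|\psi|N+0.063N^2.$$

This is nonnegative, because $0.183^2<4(0.14)(0.063)$. ∎

From now on, $\eta=\theta/100$ and $\mu=(1+\eta)\exp(i\varphi)$. For a bus with $s_j\ne0$, let $Q_j$ denote (10) evaluated with $A=ts_j$ and $\omega=(1-\mu)ts_ju$, using the values of $u$, $u_0$, and $\pi$ at that bus.

**Lemma 4 (Loads).** *If $0\le\varphi\le15.5^\circ$, then $Q_j\ge0$.*

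*Proof.* Compute $\tau$ and $g$ from $A=ts_j$, and put $d=a-\tau b$. The first claim of Lemma 2 is purely algebraic and applies here. Together with $a_0\le1/\theta$, it gives

$$\frac{a_0Q_j}P\ge F(1-\mu)+\frac16|\xi|^2+2\eta|a|^2, \tag{11}$$

where

$$F(\varepsilon)=\operatorname{Re}_i(\chi\varepsilon a^*d)-\kappa|\varepsilon|^2\bigl(|d|^2+g|b|^2\bigr).$$

First consider $\varepsilon_0=1-\exp(i\varphi)$. Its modulus is $\delta=2\sin(\varphi/2)\le0.27$, and

$$\operatorname{Re}_i(\chi\varepsilon_0)=2\kappa\delta^2+\tfrac12\delta\cos(\varphi/2)\ge2\kappa\delta^2+0.495\,\delta.$$

With $\zeta=1/(1-\tau x)\in[3/4,3/2]$, we have $a=\zeta(d+\tau\xi)$ and $b=\zeta(xd+\xi)$. Hence

$$F(\varepsilon_0)\ge\Bigl[0.495\zeta\delta+\kappa\delta^2\bigl(2\zeta-1-\tfrac49\zeta^2\bigr)\Bigr]|d|^2-\zeta\delta h\bigl(1+\tfrac83\kappa\zeta\delta\bigr)|d||\xi|-\tfrac43\kappa\zeta^2\delta^2|\xi|^2 .$$

The concave function $2\zeta-1-\frac49\zeta^2$ is positive at both ends of $[3/4,3/2]$. Also $\zeta\delta\le0.405$. Therefore

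$$F(\varepsilon_0)\ge\zeta\delta\bigl(0.495|d|^2-1.234\,h|d||\xi|\bigr)-0.048|\xi|^2\ge-(0.104+0.048)|\xi|^2 .$$

Now let $\varepsilon=1-\mu$. Then $|\varepsilon-\varepsilon_0|=\eta$ and $|\varepsilon|^2-\delta^2=\eta\delta^2+\eta^2\le0.083\eta$. From $|d|\le\frac43|a|+h|\xi|$ and $|b|\le h|a|+|\xi|$ we obtain

$$|a||d|\le1.63|a|^2+0.29|\xi|^2,\qquad |d|^2+g|b|^2\le4(|a|^2+|\xi|^2).$$

So $F(\varepsilon)\ge F(\varepsilon_0)-\eta(2|a|^2+|\xi|^2)$. Since $0.152+\eta<1/6$, the right side of (11) is nonnegative. ∎

### D. Proof of Theorem 1

In this section, $C$ denotes absolute constants. We first bound the response of every subtree.

**Lemma 5.** *If $|\mu|=1+\eta$, every mode below a point $y$ satisfies $|c(y)|\le C_1m(y)|e(y)|$, where $C_1=C\theta^{-3}$.*

*Proof.* Conjugation in $i$ turns a mode for $\mu$ into a mode for $\mu^*$. Multiplication by $\jmath$ turns it into a mode for $-\mu$. So we may assume $0\le\varphi\le90^\circ$.

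*Case 1: $\varphi\le15.5^\circ$.* At a bus, the values of $u$, $u_0$, and $\pi$ are shared by all incident lines. With these fixed, $W$ is subadditive in $(A,\omega)$ by Cauchy–Schwarz, and the other terms of (10) are additive. By (7),

$$Q_{\rm in}\ge\sum Q_{\rm out}+Q_j,$$

where $Q_j=0$ at an unloaded bus. Lemmas 3 and 4 and induction from the leaves give $Q(y)\ge0$. By Lemma 2, this implies

$$\kappa\bigl(|f|^2+g|\nu_2|^2\bigr)\le|a||f|+\tfrac16|\xi|^2+\tfrac1{25}|a|^2.$$

Hence $|f|+|\nu_2|\le C|u|$, and so $|\omega|\le C|A||u|$. Since $v\overline c=Su+2Ka-\omega$ and $|S|,|K|\le|A|$, we get $|c|\le C|A||e|/\theta$.

It remains to bound $|A|$. We have $|\pi'|\le2|\hat z|(|S|+|K|)|\pi|\le2B|\pi|$. Because $a_0'=Ba_0$ and $1\le a_0\le1/\theta$, this gives $|\pi_j|\le\theta^{-2}|\pi(y)|$ for each bus $j$ below $y$. Conservation of $P$ and (7) give $P(y)=\sum_j\pi_j\cdot ts_j$ over those buses. Thus $|A(y)|\le2\theta^{-2}m(y)$.

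*Case 2: $15.5^\circ<\varphi\le90^\circ$.* Let $\langle X,Y\rangle=X_1^*Y_1+X_2^*Y_2$. Integrating (4) over the subtree gives

$$\langle e(y),c(y)\rangle=\mu\sum_j\langle e_j,D_j\overline{e_j}\rangle-\int\langle zc,c\rangle\,d\sigma .$$

The sum is real, because $X\mapsto D_j\overline X$ is a real symmetric matrix. Multiplication by $z$ is a normal matrix with eigenvalues $|z|\exp(\pm i\arg z)$, and $\varphi\pm\arg z\in[0.5^\circ,105^\circ]$. Multiplying the identity by $\exp(-i\varphi)$ and taking $\operatorname{Im}_i$ therefore yields

$$\mathcal E:=\int|z||c|^2\,d\sigma\le\frac{|e(y)||c(y)|}{\sin0.5^\circ}.$$

Exchanging summation and integration in (3) gives $\int|z|m^2\,d\sigma\le m(y)$ over the subtree. Since $|\mu D_j|\le2t|s_j|/\theta$,

$$|c(y)|\le\frac2\theta\Bigl(m(y)|e(y)|+\int|z|\,m\,|c|\,d\sigma\Bigr)\le\frac2\theta\Bigl(m(y)|e(y)|+\sqrt{m(y)\,\mathcal E}\Bigr).$$

Substituting the bound on $\mathcal E$ gives $|c(y)|\le C\theta^{-2}m(y)|e(y)|$. ∎

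**Proof of Theorem 1.** The case $t=0$ is trivial, so let $t>0$ and $|\mu|=1+\eta$.

If a mode has $e(y)=0$, then $c(y)=0$ by Lemma 5, so $e$ vanishes at the next bus. Repeating this downstream shows that the mode is zero. In particular, $\mathbf I-\mu\mathbf J$ is invertible.

The modes below $y$ form a space of dimension at least two, since there are two more scalar unknowns than equations. By the previous paragraph, they are parametrized by $e(y)$. So $c(y)=H(y)e(y)$ for a $2\times2$ matrix with $\|H\|\le C_1m$. By (4), $H'=-HzH$ on lines. At a bus, $H_{\rm in}X=\sum H_{\rm out}X+\mu D_j\overline X$.

Given $\mathbf r$, let $\mathbf e$ solve $\mathbf e=\mu\mathbf J(\mathbf e+\mathbf r)$, so that $(\mathbf I-\mu\mathbf J)^{-1}\mathbf r=\mathbf r+\mathbf e$. This is (4) with $\overline{e_j}$ replaced by $\overline{e_j}+\overline{r_j}$. The remainder $\tilde c=c-He$ satisfies

$$\tilde c'=-Hz\tilde c,\qquad \tilde c_{\rm in}=\sum\tilde c_{\rm out}+\mu D_j\overline{r_j},\qquad e'=zHe+z\tilde c.$$

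By (3) and Grönwall's inequality, propagation along any path amplifies a vector by at most $\exp(C_1)$. Working upstream gives $|\tilde c|\le(2/\theta)\exp(C_1)\,m\,\|\mathbf r\|_\infty$. Working downstream from $e=0$ at the slack then gives $\|\mathbf e\|_\infty\le(2/\theta)\exp(2C_1)\|\mathbf r\|_\infty$. Hence

$$\|(\mathbf I-\mu\mathbf J)^{-1}\|_\infty\le\exp(C_0\theta^{-3})\qquad\text{for }|\mu|=1+\eta. \tag{12}$$

Thus $\rho(\mathbf J(t))\ne1/(1+\eta)$ for all $t\in[0,(1-\theta)t_\star]$. The spectral radius is continuous in $t$ and vanishes at $t=0$, so it stays below $1/(1+\eta)$. The resolvent is then analytic on $|\mu|\le1+\eta$, and Cauchy's estimate with (12) gives the bound on $\mathbf J^M$.

By continuity, $\rho(\mathbf J(t_\star))\le1$. If $\mathbf I-\mathbf J(t_\star)$ were invertible, solutions would exist beyond $t_\star$. So $\rho(\mathbf J(t_\star))=1$. ∎

### E. Proof of Theorem 2

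If $t_k\to1$, any limit with nonzero entries is a solution, by continuity of $\mathbf G$. Conversely, suppose that $t_\star\ge1$, and let $t\le(1-\theta)t_\star$.

By (3), $\|\mathbf Y^{-1}\operatorname{diag}(\overline{\mathbf s})\|_\infty\le1$. With (2), this gives

$$\|\mathbf G(\mathbf v_\star+\mathbf e,t\mathbf s)-\mathbf v_\star-\mathbf J\mathbf e\|_\infty\le2\theta^{-3/2}\|\mathbf e\|_\infty^2\qquad\text{if }\|\mathbf e\|_\infty\le\sqrt\theta/2.$$

By Theorem 1, we can choose $M=M(\theta)$ such that

$$2\|\mathbf J^M\|_\infty\le\lambda:=(1+\theta/200)^{-M}\le\tfrac12.$$

There are then constants $r(\theta)>0$ and $L(\theta)\ge1$, independent of the feeder, with two properties:

- At a fixed load and from an error of at most $r(\theta)$, a block of $M$ iterations multiplies the error by at most $\lambda$. Within the block, the error grows by at most a factor $L(\theta)$.
- $\|\partial_t\mathbf v_\star\|_\infty\le\theta^{-1/2}\sum_k\|\mathbf J^k\|_\infty\le L(\theta)$.

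Fix $r\le r(\theta)$. Suppose the error is at most $r/2$, the load parameter is raised by at most $r/(2L(\theta))$, and one block is run. Then the error is again at most $r/2$, and it never exceeds $L(\theta)r$.

*(a)* In stage $l=1,2,\dots$, take $\theta_l=2^{-l}$ and $r_l=\min\{r(\theta_l),1/(lL(\theta_l))\}$. Raise $t$ in this way from $1-2\theta_l$ to $1-\theta_l$. Then hold it for enough blocks to guarantee an error of at most $r_{l+1}/2$.

The error at $t=0$ is zero, and the schedule does not depend on the feeder. Throughout stage $l$ the error is at most $1/l$. By Lemma 1, $\mathbf v_\star(t_k)\to\mathbf v_\star(1)$, so the iterates converge to $\mathbf v_\star(1)$.

*(b)* Use one stage from $t=0$ to $t=1$, with $r=\min\{r(\theta),1/L(\theta)\}$, and then hold $t=1$. Take $N(\theta)$ to be the length of this stage plus $M(\theta)$. ∎

### F. Proof of Theorem 3

*Case (i).* The form $\Re\{\overline{\mathbf d}^{\top}\mathbf L\mathbf J\mathbf e\}=\Re\{\exp(-\jmath\phi_0)\sum_jD_j\overline{d_j}\,\overline{e_j}\}$ is symmetric in $\mathbf d$ and $\mathbf e$. This reflects the energy function available at uniform R/X (cf. [10]). So $\mathbf J$ is self-adjoint for the inner product $\Re\{\overline{\mathbf d}^\top\mathbf L\mathbf e\}$. Its spectrum is real and $\|\mathbf J^M\|=\rho(\mathbf J)^M$.

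Since $\mathbf J(\jmath\mathbf e)=-\jmath\mathbf J\mathbf e$, the spectrum is symmetric about zero. It therefore contains $\rho(\mathbf J)$.

*Case (ii).* We pass to $2\times2$ minors, as in the theory of oscillation matrices [17]. Number the buses from the slack. Regard $z_j$ as a real $2\times2$ matrix, and let $\mathcal T_j$ be the matrix of $X\mapsto D_j\overline X$. Then

$$\operatorname{adj}z_j=\overline{z_j},\qquad\operatorname{adj}\mathcal T_j=-\mathcal T_j,\qquad\det\mathcal T_j=-|D_j|^2,$$

$$\operatorname{tr}(z_j\overline{z_l})=2z_j\cdot z_l,\qquad \operatorname{tr}(\mathcal T_j\mathcal T_l)=2D_j\cdot D_l,\qquad\operatorname{tr}(z\mathcal T_l)=0\ \text{ for all }z\in\mathbb C.$$

For $\mu\ne0$, define $2\times2$ matrices by $E_n=I$, $C_{n+1}=0$, and

$$C_j=C_{j+1}+\mu\mathcal T_jE_j,\qquad E_{j-1}=E_j-z_jC_j.$$

Put $\Delta_j=\det E_j$ and $F_j=-\det C_j$. By (4), $1/\mu$ is an eigenvalue of $\mathbf J$ exactly when $\Delta_0=0$.

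Backward induction gives $C_{j+1}\operatorname{adj}E_j=\sum_{l>j}(\mu\Delta_l\mathcal T_l+F_l\overline{z_l})$. The identity $\det(X+Y)=\det X+\det Y+\operatorname{tr}(X\operatorname{adj}Y)$ then yields

$$F_j-F_{j+1}=\mu^2\Bigl(|D_j|^2\Delta_j+2\sum_{l>j}(D_j\cdot D_l)\Delta_l\Bigr),$$

$$\Delta_j-\Delta_{j-1}=|z_j|^2F_j+2\sum_{l>j}(z_j\cdot z_l)F_l .$$

Summing both recurrences shows that $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_n)$ satisfies

$$\boldsymbol\Delta=\Delta_0\mathbf 1+\mu^2\mathbf P\boldsymbol\Delta,$$

where $\mathbf P$ is entrywise nonnegative and does not depend on $\mu$.

If $\Delta_0=0$, then $\mu^{-2}$ is an eigenvalue of $\mathbf P$, since $\Delta_n=1$. Conversely, an eigenvector of $\mathbf P$ for $\mu^{-2}$ gives a solution of the two recurrences with $\Delta_0=0$ and $F_{n+1}=0$. Solutions with $F_{n+1}=0$ are determined by $\Delta_n$, so this one is a nonzero multiple of the sequence of minors.

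The nonzero eigenvalues of $\mathbf J$ are therefore exactly the square roots of those of $\mathbf P$. By the Perron–Frobenius theorem, $\rho(\mathbf P)$ is an eigenvalue of $\mathbf P$. Hence $\rho(\mathbf J)$ is an eigenvalue of $\mathbf J$.

In both cases, $\rho(\mathbf J)$ starts at zero along the curve and varies continuously. It can equal $1$ only where $\mathbf I-\mathbf J$ is singular. ∎

### G. Proof of Proposition 1

Let $\mathbf w=(1,\alpha^2,\alpha)$, where $\alpha=(-1+\jmath\sqrt3)/2$. The balanced solution is $\mathbf v=\mathbf w/(1+\beta)$, where $t=4\beta/(1+\beta)^2$ and $0\le\beta<1$. At this solution, $\operatorname{diag}(D_j)=(\beta/z_{(1)})\operatorname{diag}(\overline{\mathbf w})$. For $c\in\mathbb C$ we obtain

$$\mathbf J(c\mathbf w)=\beta\overline c\,\mathbf w,\qquad \mathbf J(c\mathbf 1)=\beta\overline c\,\overline{\mathbf w},\qquad \mathbf J(c\overline{\mathbf w})=\frac{z_{(0)}}{z_{(1)}}\beta\overline c\,\mathbf 1 .$$

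The eigenvalues of $\mathbf J^2$ are therefore $\beta^2$, $\beta^2z_{(0)}/z_{(1)}$, and the conjugate of the latter. None equals $1$, so the solution is regular. However, $\rho(\mathbf J)=\beta\sqrt r$, which exceeds $1$ exactly when $t>4\sqrt r/(1+\sqrt r)^2$. ∎
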